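# Last passage percolation and the failure of stochastic domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G(m,n)$ be the directed last passage time from $(1,1)$ to $(m,n)$ with i.i.d. weights. For exponential weights, Basu and Ganguly (2019) proved that $G(n-k,n+k)$ decreases stochastically in $k\ge0$. For geometric weights, Tripathi (2019) proved $G(n-1,n+1)\prec G(n,n)$. Both proofs use determinantal processes, although the statement makes sense for every weight law.

We show that the statement is false in general. There is $c>0$ such that, for every large $n$, some finitely supported law on the positive integers and some threshold $t$ make $\mathbf P(G(n-k,n+k)>t)$ strictly *increasing* in $0\le k\le cn$. The threshold lies far in the lower tail. For a generic law on $\mathbb R$, in the sense of Baire category, these passage times are pairwise incomparable for all large $n$ at once. The same holds for polymer partition functions, and for directed first passage percolation with a generic law on $[0,\infty)$.

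In the positive direction, we prove the domination for the log-gamma polymer, jointly along an antidiagonal. We also show that $\mathbf P(G(n-1,n+1)>t)\le2\,\mathbf P(G(n,n)>t)$ for every weight law.

# Chapter 1. Last passage percolation

This chapter fixes the notation, recalls what is known about comparing passage times on an antidiagonal, and states the main theorem.

## 1.1 Definitions and examples

Let $\omega(z)$, $z\in\mathbb Z^2$, be i.i.d. real weights with law $\mu$. The weight $\omega(\pi)$ of an up-right path $\pi$ is the sum of the weights of its sites.

**Definition 1.** The *last passage time* and the *partition function* are
$$G(m,n)=\max_\pi\omega(\pi),\qquad Z(m,n)=\sum_\pi e^{\omega(\pi)},$$
where $\pi$ ranges over the up-right paths from $(1,1)$ to $(m,n)$.

The letter $F$ stands for either $G$ or $\log Z$. Counting paths gives
$$G(m,n)\le F(m,n)\le G(m,n)+m+n.\tag{1}$$
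For random variables or vectors, $X\prec Y$ means that $\mathbf E\varphi(X)\le\mathbf E\varphi(Y)$ for every bounded measurable increasing $\varphi$. This relation is preserved by limits in distribution. We call $X$ and $Y$ *incomparable* if neither $X\prec Y$ nor $Y\prec X$.

**Example 2.** For every $\mu$ we have $G(1,n+1)\prec G(2,n)$. Indeed, the left side is a sum of $n+1$ independent weights, and the right side is a maximum of such sums.

We often use the rotated coordinates $(\ell,y)=(i+j-2,\,j-i)$ for the site $(i,j)$, and call $\ell$ its *level*. Each step of a path increases $\ell$ by one and changes $y$ by $\pm1$. Thus $F(n-k,n+k)$ concerns paths from $(0,0)$ to $(2n-2,2k)$.

The means are always ordered in the expected way. We include the standard path-crossing proof.

**Lemma 3.** *For bounded weights, $\mathbf EF(n-k,n+k)$ is nonincreasing in $0\le k\le n-1$.*

*Proof.* Put $N=2n-2$, and write $F_{a,b}$ for the value of $F$ between $(0,a)$ and $(N,b)$ in rotated coordinates. Let $x$ be even with $|x|\le N-2$. A path from $(0,0)$ to $(N,x+2)$ must meet any path from $(0,2)$ to $(N,x)$. Exchanging their tails at the first meeting is injective and preserves the total weight. Hence
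$$F_{0,x+2}+F_{2,x}\le F_{0,x}+F_{2,x+2}.$$
Taking expectations shows that the even sequence $k\mapsto\mathbf EF_{0,2k}$ is concave. ∎

## 1.2 Stochastic domination along an antidiagonal

For exponential and geometric weights, Johansson [7] expressed $G(m,n)$ through the top particle of the Wishart and Meixner ensembles. Using Lyons' domination theorem for determinantal measures [10], Basu and Ganguly [4] proved for exponential weights that
$$G(n-k-1,n+k+1)\prec G(n-k,n+k),\qquad 0\le k\le n-2.\tag{2}$$
Tripathi [17] proved the case $k=0$ for geometric weights, and pointed out the lack of a natural coupling on the lattice.

One would like to know whether (2) comes from the geometry of the lattice, in which case it should hold for every $\mu$. Lemma 3 supports this, and so do two further results.

- In oriented planar percolation, connection probabilities decrease away from the diagonal. See Andjel and Sued [3] and Andjel and Gray [2].
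- For a broad class of weights, the upper-tail rate function is monotone in the direction. See Alberts, Basu, Groathouse and Shen [1, Proposition 2.3].

Nevertheless, the order can be completely reversed in a cone around the diagonal.

**Theorem 4.** *There are constants $c\in(0,1/2)$ and $n_0\ge1/c$ with the following property. Let $n\ge n_0$, let $\kappa=\lfloor cn\rfloor$, and let $\mu_0$ be a compactly supported law on $\mathbb R$. Then there are a number $t$ and a finite set $\mathcal A$ of negative integers such that, for arbitrarily small $\eta>0$ and a suitable law $\rho=\rho_\eta$ on $\mathcal A$, i.i.d. weights with law $(1-\eta)\mu_0+\eta\rho$ satisfy*
$$\mathbf P(F(n,n)>t)<\mathbf P(F(n-1,n+1)>t)<\dots<\mathbf P(F(n-\kappa,n+\kappa)>t)\tag{3}$$
*for both $F=G$ and $F=\log Z$.*

All paths in (3) have $2n-1$ sites, so adding a constant to the weights only shifts $t$. Taking $\mu_0=\delta_0$ therefore gives a counterexample to (2) with finitely many positive integer values.

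**Corollary 5.** *Let $I$ be $\mathbb R$ or $(-\infty,0]$, and let $\mathcal P$ be one of the following spaces:*

1. *all laws on $I$, with the weak topology;*
2. *the laws on $I$ that integrate a given continuous function $V\ge1$, with distance $\int V\,d|\mu-\mu'|$.*

*For a dense $G_\delta$ set of laws in $\mathcal P$, the variables $F(n-k,n+k)$, $0\le k\le cn$, are pairwise incomparable for every $n\ge n_0$ and both choices of $F$.*

The second space shows that the tails may be as light as we wish. The case $I=(-\infty,0]$ is, after a change of sign, directed first passage percolation with nonnegative weights.

**Remark 6.** The threshold in our construction lies far in the lower tail, and we do not compute $c$ or $n_0$. The bounded counterexamples depend on $n$. We do not decide whether one law bounded from below can violate (2) for infinitely many $n$, or whether (2) holds for all log-concave laws.

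Other natural monotonicity statements in percolation have been disproved by van den Berg [5] and by Gladkov, Pak and Zimin [6]. We know of no earlier counterexample to (2). The difficulty is that we may neither design the graph nor give different sites different laws.

Chapter 2 constructs a counterexample in which the law depends on the level. Chapter 3 shows that i.i.d. weights imitate such an environment when the passage time is very small. Chapter 4 contains the positive results.

# Chapter 2. Layered weights

Throughout this chapter we use rotated coordinates and allow each level its own law.

**Definition 7.** A *stack* of length $N$ is a sequence $\nu=(\nu_0,\dots,\nu_N)$ of finitely supported laws on $[0,\infty)$ with $\nu_\ell=\nu_{N-\ell}$. Give the sites independent weights, with law $\nu_\ell$ on level $\ell$. We write $G^\nu(x)$ for the last passage time from $(0,0)$ to $(N,x)$.

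By reflection, $G^\nu(x)$ and $G^\nu(-x)$ have the same law.

**Proposition 8.** *There are $c\in(0,1/2)$ and $n_0\ge1/c$ such that, for $n\ge n_0$ and $\kappa=\lfloor cn\rfloor$, some stack $\nu$ of length $2n-2$ and some $s>0$ satisfy*
$$\mathbf P(G^\nu(0)>s)<\mathbf P(G^\nu(2)>s)<\dots<\mathbf P(G^\nu(2\kappa)>s).\tag{4}$$
*Moreover, $\nu_\ell=\delta_0$ whenever $|\ell-(n-1)|\le\kappa$.*

We need two lemmas. The first exhibits a probability for Poisson processes that is not monotone in a shift parameter. The second realizes that probability by last passage times.

## 2.1 A problem about two Poisson processes

For an integer $T>4000$, put
$$q(u)=2T^2-2T\sqrt{T^2-u^2},\qquad |u|\le T.$$
This function is even, convex and strictly increasing in $|u|$. It tends to $u^2$ as $T\to\infty$. Let $Q=10\,118\,000$, and note that
$$1057^2+3000^2=10\,117\,249,\qquad1000^2+3019^2=10\,114\,361,\qquad1032^2+3009^2=10\,119\,105.$$
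We may therefore fix $T$, once and for all, so that
$$\max\{q(1057)+q(3000),\ q(1000)+q(3019)\}<Q<q(1032)+q(3009).\tag{5}$$
For real $\xi$ define the open convex set
$$K_\xi=\{(u,v)\in(-T,T)^2:\ q(u)+q(v)<Q,\ \ |u-v-\xi|<1988\}.$$
Let $\Pi,\Pi'$ be independent Poisson processes of intensity $\lambda$ on $[-T,T]$. Let $\Phi(\xi)$ be the probability of the event
$$\mathcal E_\xi=\{(\Pi\cup\Pi')\cap(-1000,1000)=\emptyset\ \text{ and }\ (\Pi\times\Pi')\cap K_\xi=\emptyset\}.$$
The function $\Phi$ is even. It is also continuous, because for fixed $\xi$ almost surely no pair in $\Pi\times\Pi'$ satisfies $|u-v-\xi|=1988$.

**Lemma 9.** *For all sufficiently large $\lambda$,*
$$\int_0^{12}\Phi(\xi)\,d\xi>\int_{32}^{44}\Phi(\xi)\,d\xi.\tag{6}$$

*Proof.* First let $\xi\in[11,12]$. Every $(u,v)\in K_\xi$ then satisfies $-1977<u-v<2000$. Suppose that $\Pi$ avoids $[-3009,1000]$ and $\Pi'$ avoids $[-1000,3009]$. A pair $(u,v)\in(\Pi\times\Pi')\cap K_\xi$ would fall under one of three cases.

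- If $u>1000$ and $v<-1000$, then $u-v>2000$, which is excluded.
- If $v>3009$, then $u>1032$, which contradicts (5).
- If $u<-3009$, then $v<-1032$, which again contradicts (5).

So $\mathcal E_\xi$ occurs, and
$$\Phi(\xi)\ge e^{-8018\lambda},\qquad 11\le\xi\le12.\tag{7}$$

Next let $\xi\in[32,44]$. Then $K_\xi$ contains the open convex set
$$K=\{(u,v):\ q(u)+q(v)<Q,\ \ -1944<u-v<2020\}.$$
Consider the following five segments, each of slope $\pm1$.

| From | To | Length of each projection |
|---|---|---|
| $(1000,-1019)$ | $(1019,-1000)$ | $19$ |
| $(1019,2962)$ | $(1057,3000)$ | $38$ |
| $(1057,2962)$ | $(3019,1000)$ | $1962$ |
| $(-2962,-1019)$ | $(-3000,-1057)$ | $38$ |
| $(-2962,-1057)$ | $(-1000,-3019)$ | $1962$ |

By (5) their endpoints lie in $K$, and hence so do the segments. On either axis, their projections have disjoint interiors, avoid $(-1000,1000)$, and have total length $4019$.

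By compactness, we can cut the segments into finitely many pieces, each the diagonal of a square $I_a\times I'_a\subset K$. Let $h$ be the number of pieces. It depends on neither $\lambda$ nor $\xi$. On $\mathcal E_\xi$, for every $a$, either $\Pi$ avoids $I_a$ or $\Pi'$ avoids $I_a'$. Independence gives
$$\Phi(\xi)\le e^{-4000\lambda}\prod_{a=1}^h2e^{-\lambda|I_a|}=2^he^{-8019\lambda},\qquad32\le\xi\le44.\tag{8}$$
For large $\lambda$, (7) and (8) imply (6). ∎

The two bounds use a vertex cover and a matching of the bipartite graph $K_\xi$, as in König's theorem. From now on $\lambda$ is fixed so that (6) holds.

## 2.2 From Poisson processes to passage times

We use Rost's theorem [14]: for mean one exponential weights and $a,b>0$,
$$N^{-1}G(\lceil Na\rceil,\lceil Nb\rceil)\to(\sqrt a+\sqrt b)^2\quad\text{in probability.}$$
On the axes, the corresponding statement is the law of large numbers. Since $G$ is monotone in both arguments and the limit is continuous, comparison with a finite grid gives
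$$\max_{1\le i,j\le N}N^{-1}\big|G(i,j)-(\sqrt i+\sqrt j)^2\big|\to0\quad\text{in probability.}\tag{9}$$

Given a large $n$, let $M$ be the largest even integer with $(2T+2032)M\le2n-2$. Put
$$W=2n-2-(2T+44)M,\qquad N_0=2TM+W.$$
Then $W$ is even and $W/M\to1988$. Also put
$$b=Q-q(1000),\qquad s_1=Q-2q(1000)>0,\qquad s_0=8T^2+s_1.$$

Define the *core stack* $\nu^0$, of length $N_0$, by prescribing its levels $\ell\le N_0/2$.

- If $0<\ell<TM$, the weight is $\frac{2T}M\min\{\lfloor MX\rfloor/M,\,M\}$, where $X$ is a mean one exponential variable.
- If $\ell=TM$, the weight is $b$ with probability $2\lambda/M$, and zero otherwise.
- On all other levels the weight is zero.

Sites of weight $b$ on the levels $TM$ and $TM+W$ are called *marked*. For even $x$, let $p(x)=\mathbf P(G^{\nu^0}(x)>s_0)$.

**Lemma 10.** *As $n\to\infty$, we have $p(x)=1-\Phi(x/M)+o(1)$, uniformly over even $x$ with $|x|\le100M$.*

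*Proof.* Since $\Phi$ is continuous, it suffices to consider a sequence along which $x/M\to\xi\in[-100,100]$.

For even $y$ with $|y|\le TM$, let $A(y)$ be the passage time from $(0,0)$ to $(TM,y)$, omitting the two end weights. Define $A'(y')$ in the same way from $(TM+W,x+y')$ to $(N_0,x)$. Let $\Pi_M$ be the set of $y/M$ for which $(TM,y)$ is marked, and $\Pi'_M$ the set of $y'/M$ for which $(TM+W,x+y')$ is marked. The weights between these two levels vanish, so
$$G^{\nu^0}(x)=\max_{|y-y'-x|\le W}\Big\{A(y)+A'(y')+b\,\mathbf 1_{\Pi_M}(y/M)+b\,\mathbf 1_{\Pi'_M}(y'/M)\Big\}.\tag{10}$$

We compare $A$ with exponential last passage percolation, before multiplying by $2T/M$. Rounding changes the weight of a path by at most $T$. Truncation affects some relevant site with probability $O(M^2e^{-M})$. With probability tending to one, all the omitted end weights are $O(\log M)$. Hence (9) gives, uniformly in $y$ and in probability,
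$$A(y)=\frac{2T}M\Big(TM+\sqrt{T^2M^2-y^2}\Big)+o(1)=4T^2-q(y/M)+o(1).$$
The same holds for $A'$.

The rescaled sites have spacing $2/M$, so $(\Pi_M,\Pi_M')$ converges in law to $(\Pi,\Pi')$. By Skorokhod's representation, we may assume that all these convergences hold almost surely. Almost surely, no limiting point equals $\pm1000$, and no limiting pair satisfies $q(u)+q(v)=Q$ or $|u-v-\xi|=1988$.

Subtract $8T^2$ from the terms in (10) and compare them with $s_1$.

- A term with no mark is at most $o(1)$, so it is eventually below $s_1$.
- A term with one mark, converging to $u$, is at most $b-q(u)+o(1)$. If $|u|>1000$, this is eventually below $s_1$. If $|u|<1000$, we may set the other coordinate equal to zero, because $|u|+|\xi|<1988$. The resulting term eventually exceeds $s_1$.
- A term with two marks, converging to $(u,v)$, equals $2b-q(u)-q(v)+o(1)$. Since $2b-s_1=Q$, it is eventually both allowed and larger than $s_1$ exactly when $(u,v)\in K_\xi$.

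Therefore the indicator of $\{G^{\nu^0}(x)\le s_0\}$ converges to that of $\mathcal E_\xi$. ∎

## 2.3 Moving the counterexample to the diagonal

The core stack already violates monotonicity away from $x=0$. To move the violation to the diagonal, we average $p$ over shifts of the endpoint. Very rare, very large weights will perform this averaging.

*Proof of Proposition 8.* Add $22M$ zero levels at each end of the core stack. The total length becomes $N=2n-2$. Choose $H$ larger than every possible weight of a path through the core. Now replace four of the zero levels as follows.

- On levels $6M$ and $N-6M$, a site has weight $H$ with probability $\varepsilon$, and zero otherwise.
- On levels $22M$ and $N-22M$, a site has weight $2H$ with probability $\varepsilon$, and zero otherwise.

The latter two are the end levels of the core. Call the new stack $\nu$, call these new nonzero weights *prizes*, and put $s=5H+s_0$.

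A path of weight greater than $s$ must collect two prizes of size $2H$ and at least one of size $H$. For fixed $n$ only finitely many sites are relevant, so the probability that there are four or more prizes is $O(\varepsilon^4)$.

Write $B_a=\{-aM,-aM+2,\dots,aM\}$, and let $x$ be even with $|x|\le2M$. Suppose there are exactly three prizes, and the small one is on level $6M$. A path to $(N,x)$ can collect all three precisely when they are located at
$$(6M,y_1),\qquad(22M,y_1+y_2),\qquad(N-22M,x-y_3),$$
with $y_1\in B_6$, $y_2\in B_{16}$ and $y_3\in B_{22}$. Given these locations, the probability that $G^\nu(x)>s$ is $p(x-y_1-y_2-y_3)$. A small prize on level $N-6M$ contributes the same amount. Thus, as $\varepsilon\to0$ with $n$ fixed,
$$\mathbf P(G^\nu(x)>s)=2\varepsilon^3S(x)+O(\varepsilon^4),\qquad S(x)=\sum_{y_1\in B_6}\sum_{y_2\in B_{16}}\sum_{y_3\in B_{22}}p(x-y_1-y_2-y_3).\tag{11}$$

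The function $S$ is even. In its second difference, the sums over $y_2$ and $y_3$ telescope:
$$\begin{aligned}S(x+2)-2S(x)+S(x-2)=\sum_{y\in B_6}\big[\,&p(x-y+38M+2)+p(x-y-38M-2)\\&-p(x-y+6M)-p(x-y-6M)\big].\end{aligned}$$
By Lemma 10, this equals $\frac M2(\Theta(x/M)+o(1))$, uniformly for $|x|\le M$, where
$$\Theta(\xi)=\int_{-6}^6\big[\Phi(\xi-y+6)+\Phi(\xi-y-6)-\Phi(\xi-y+38)-\Phi(\xi-y-38)\big]\,dy.$$
The function $\Theta$ is continuous, and (6) gives
$$\Theta(0)=2\int_0^{12}\Phi-2\int_{32}^{44}\Phi>0.$$
Choose $\xi_0\in(0,1]$ with $\Theta>0$ on $[-\xi_0,\xi_0]$, and put $c=\xi_0/(3(T+1016))$. Since $M\sim n/(T+1016)$, we have $2\kappa\le\xi_0M$ for large $n$.

For all large $n$, then, $S$ is even and has positive second differences on $[-2\kappa,2\kappa]$. Hence
$$S(0)<S(2)<\dots<S(2\kappa).$$
Taking $\varepsilon$ small in (11) proves (4). Finally, $\kappa<W/2$, so the levels with $|\ell-(n-1)|\le\kappa$ carry zero weights. ∎

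# Chapter 3. Failure of domination: the i.i.d. case

We now mix the laws of a stack into one law. Each site receives a random type, and lower types have much lower weights and much smaller probabilities. Lowering a whole level is cheaper when the level has fewer sites. We arrange matters so that, in the cheapest way of making the passage time small, a level with $r$ sites has type $r$, up to a cutoff.

## 3.1 An extremal problem

Fix $0\le k\le\kappa<n$ and put $J=n-\kappa$. Let $\mathcal R=\{1,\dots,n-k\}\times\{1,\dots,n+k\}$. For $0\le\ell\le2n-2$, define
$$N_\ell=\min\{\ell+1,\ 2n-1-\ell,\ n-k\},\qquad r_\ell=\min\{\ell+1,\ 2n-1-\ell,\ J\}.$$
Thus $N_\ell$ is the number of sites of $\mathcal R$ on level $\ell$, while $r_\ell$ does not depend on $k$.

Call a map $\tau:\mathcal R\to\{1,\dots,J\}$ *admissible* if
$$\sum_{z\in\pi}\tau(z)^2\le\sum_\ell r_\ell^2$$
for every up-right path $\pi$ from $(1,1)$ to $(n-k,n+k)$. The map $\tau_*$ that equals $r_\ell$ on level $\ell$ is admissible.

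**Lemma 11.** *Among admissible maps, $\tau_*$ is the unique maximizer of $\sum_{z\in\mathcal R}\tau(z)$.*

The proof averages over chains, an idea taken from Lubell's proof of Sperner's theorem [9].

*Proof.* Order the sites of each level by their first coordinate. Let $U$ be uniform on $(0,1)$, and let $\pi_\ell$ be site number $\lceil UN_\ell\rceil$ on level $\ell$.

When $N_{\ell+1}=N_\ell+1$, this index increases by $0$ or $1$. When $N_{\ell+1}=N_\ell$, it is unchanged. When $N_{\ell+1}=N_\ell-1$, it decreases by $0$ or $1$. In each case $\pi_\ell\to\pi_{\ell+1}$ is an up-right step. So $\pi$ is a random path whose position is uniform on every level.

For $1\le j\le J$ we have
$$2N_\ell(j-r_\ell)\le2r_\ell(j-r_\ell)=j^2-r_\ell^2-(j-r_\ell)^2.$$
Indeed, either $N_\ell=r_\ell$, or $N_\ell>r_\ell=J\ge j$. Substitute $j=\tau(\pi_\ell)$, sum over $\ell$, and use admissibility:
$$2\sum_{z\in\mathcal R}(\tau(z)-\tau_*(z))=\mathbf E\sum_\ell2N_\ell(\tau(\pi_\ell)-r_\ell)\le-\mathbf E\sum_\ell(\tau(\pi_\ell)-r_\ell)^2.$$
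Every site is visited with positive probability, so the right side is negative unless $\tau=\tau_*$. ∎

## 3.2 Construction of the weight law

*Proof of Theorem 4.* Take $c,n_0,\nu,s$ from Proposition 8. Let $\mu_0$ be supported in $[-B,B]$.

We first normalize the stack. There are only finitely many possible path weights. Increase $s$ slightly so that it is none of them, move the positive atoms to nearby rationals, and multiply the atoms and $s$ by a suitable large integer. These operations can be done without changing the probabilities in (4). We may therefore assume that all atoms are nonnegative integers and that
$$\text{every possible path weight under }\nu\text{ differs from }s\text{ by more than }(2n-1)B+2n.\tag{12}$$

Choose an integer $L$ larger than $s+(2n-1)B$ and larger than every atom of the stack. For small $\varepsilon>0$, give the sites i.i.d. types $\tau(z)\in\{1,\dots,J\}$ with
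$$\mathbf P(\tau(z)=j)=\varepsilon^{J-j}\quad(j<J),$$
the remaining probability going to type $J$. Given the types, choose independent variables $\zeta(z)$, with law $\nu_{j-1}$ at sites of type $j<J$ and law $\mu_0$ at sites of type $J$. Define
$$\omega(z)=L\big(\tau(z)^2-J^2\big)+\zeta(z),\qquad t=L\sum_\ell(r_\ell^2-J^2)+s.$$
These weights are i.i.d. Their law is $(1-\eta)\mu_0+\eta\rho$, where $\eta=\sum_{j<J}\varepsilon^{J-j}$. The law $\rho$ is supported on a finite set of negative integers that does not depend on $\varepsilon$.

Fix $k\le\kappa$ and write $F_k=F(n-k,n+k)$. A given type map $\tau$ on $\mathcal R$ has probability
$$\varepsilon^{\sum_z(J-\tau(z))}(1+O(\varepsilon)).$$
For $\tau_*$ the exponent is
$$D=\sum_\ell N_\ell(J-r_\ell)=2\sum_{r=1}^{J-1}r(J-r),$$
which does not depend on $k$. We split the event $\{F_k\le t\}$ according to the type map.

If $\tau$ is not admissible, some path has weight at least $t-s+L-(2n-1)B>t$. Such maps contribute nothing.

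By Lemma 11, the admissible maps other than $\tau_*$ have total probability $O(\varepsilon^{D+1})$.

Finally, condition on $\tau=\tau_*$. We have $r_\ell=J$ exactly on the central levels $|\ell-(n-1)|\le\kappa$, where $\nu_\ell=\delta_0$. On every other level, $\zeta$ has law $\nu_{r_\ell-1}=\nu_\ell$, by the symmetry of the stack. Replacing $\zeta$ by zero on the central levels therefore produces the environment of $\nu$. In this coupling, (1) gives
$$\big|F_k-(t-s)-G^\nu(2k)\big|\le(2n-1)B+2n.$$
By (12), $F_k\le t$ holds exactly when $G^\nu(2k)\le s$.

Combining the three cases,
$$\mathbf P(F_k\le t)=\varepsilon^D\Big(\mathbf P\big(G^\nu(2k)\le s\big)+O(\varepsilon)\Big),\qquad0\le k\le\kappa.$$
For all sufficiently small $\varepsilon$, the strict inequalities (4) now give (3). ∎

## 3.3 Generic weight laws

*Proof of Corollary 5.* Each space $\mathcal P$ is completely metrizable, and the compactly supported laws are dense in it. Convergence in $\mathcal P$ implies weak convergence.

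For $n\ge n_0$, let $\mathcal U_n$ be the set of laws for which $F_0,\dots,F_\kappa$ are pairwise incomparable, for both choices of $F$. Each $F_k$ is a continuous function of finitely many weights, and stochastic domination is preserved by weak limits. Hence $\mathcal U_n$ is open.

Consider a law supplied by Theorem 4, and let $k<k'\le\kappa$. The inequalities (3) exclude $F_{k'}\prec F_k$. If $F_k\prec F_{k'}$, then $\mathbf EF_k<\mathbf EF_{k'}$, since these variables are bounded and have different laws. This contradicts Lemma 3. So the law belongs to $\mathcal U_n$.

If $\mu_0$ is supported in $I$, then so are these laws. They converge to $\mu_0$ in $\mathcal P$ as $\eta\to0$, because the finite set $\mathcal A$ is fixed. Thus $\mathcal U_n$ is dense. By Baire's theorem, $\bigcap_{n\ge n_0}\mathcal U_n$ is a dense $G_\delta$ set. ∎

# Chapter 4. Two positive results

We close with two results in the opposite direction. The first extends (2) to a solvable model at positive temperature. The second limits how badly (2) can fail.

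## 4.1 Stochastic domination for the log-gamma polymer

In Seppäläinen's log-gamma polymer [16], the variables $e^{-\omega(z)}$ are i.i.d. Gamma$(\theta)$ with scale one.

**Theorem 12.** *In the log-gamma polymer with any $\theta>0$, for $2\le m\le n$,*
$$\big(Z(m-1-i,\,n+1+i)\big)_{0\le i\le m-2}\ \prec\ \big(Z(m+i,\,n-i)\big)_{0\le i\le m-2}.$$
*In particular, $Z(m-1,n+1)\prec Z(m,n)$.*

We use two known results. The first is the geometric RSK correspondence, analysed for rectangles by O'Connell, Seppäläinen and Zygouras [13] and for Young diagrams by Nguyen and Zygouras [12]. Let $\Lambda\subset\mathbb N^2$ be a Young diagram. Write $u\to v$ when $u,v\in\Lambda$ and $v-u$ is $(1,0)$ or $(0,1)$. In logarithmic variables, the correspondence is a bijection $\omega\mapsto x$ of $\mathbb R^\Lambda$ that preserves Lebesgue measure and satisfies
$$\sum_{z\in\Lambda}e^{-\omega(z)}=e^{-x_{1,1}}+\sum_{u\to v}e^{x_u-x_v}.\tag{13}$$
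Moreover, if $(a,b)\in\Lambda$ and $(a+1,b+1)\notin\Lambda$, then
$$x_{a,b}=\log Z(a,b),\qquad\sum_{0\le r<\min(a,b)}x_{a-r,b-r}=\sum_{i=1}^a\sum_{j=1}^b\omega(i,j).\tag{14}$$

The second is the continuous FKG inequality [8]. If a positive probability density $f$ on $\mathbb R^d$ satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then bounded increasing functions are nonnegatively correlated under $f$.

We combine these with a reflection, in the spirit of the inequalities of Schrader [15] and of Messager and Miracle-Solé [11] for ferromagnets.

*Proof of Theorem 12.* Take $\Lambda=\{(i,j)\in\mathbb N^2:i+j\le m+n\}$. Add the second identity in (14) over $a+b=m+n$, and subtract it over $a+b=m+n-1$. Each weight is counted once, so
$$\sum_{z\in\Lambda}\omega(z)=\sum_{(i,j)\in\Lambda}(-1)^{m+n-i-j}x_{i,j}.$$
A single weight has density proportional to $\exp(-\theta\omega-e^{-\omega})$. By (13), the density of $x$ is therefore proportional to
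$$\exp\Big(-\theta\sum_{(i,j)\in\Lambda}(-1)^{m+n-i-j}x_{i,j}-e^{-x_{1,1}}-\sum_{u\to v}e^{x_u-x_v}\Big).\tag{15}$$

Put $d=n-m+1\ge1$, and partition $\Lambda$ into
$$E=\{j\le d\},\qquad A=\{j-i=d\},\qquad R=\{j-i>d\},\qquad R'=\{j-i<d,\ j>d\}.$$
The reflection $\sigma(i,j)=(j-d,i+d)$ fixes $A$ and exchanges $R$ with $R'$. It preserves $i+j$ and the directed edges within $\Lambda\setminus E$. There are no edges between $R$ and $R'\cup E$.

Write $Y=(x_z)_{z\in R}$ and $Y'=(x_{\sigma z})_{z\in R}$. After integrating out the coordinates in $E$, the density (15) takes the form
$$h(x_A)\,f(x_A,Y)\,f(x_A,Y')\,g(x_A,Y').$$
Here $f$ collects the factors involving a site of $R$, and $g$ is the integral of the factors involving a site of $E$.

Every edge between $E$ and $R'$ is directed from some $u\in E$ to some $v\in R'$. Its factor $\exp(-e^{x_u-x_v})$ increases with $x_v$. Hence $g$ is increasing in $Y'$. Also, the off-diagonal second derivatives of $\log f$ are nonnegative, so $f(x_A,\cdot)$ satisfies the FKG condition.

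For almost every $x_A$, the conditional densities of $Y$ and $Y'$ are proportional to $f$ and $fg$ respectively. Let $\varphi$ be bounded and increasing. Applying FKG to $\varphi$ and to truncations of $g$ gives
$$\mathbf E[\varphi(Y')\mid x_A]=\frac{\int\varphi fg}{\int fg}\ge\frac{\int\varphi f}{\int f}=\mathbf E[\varphi(Y)\mid x_A].$$
Thus $Y\prec Y'$. Since $\sigma(m-1-i,n+1+i)=(m+i,n-i)$, the first identity in (14) completes the proof. ∎

**Remark 13.** As $\theta\to0$, the variable $\theta\omega(z)$ converges in law to a mean one exponential variable. By (1), the variables $\theta\log Z$ then converge jointly to exponential last passage times. So Theorem 12 contains a joint version of the Basu–Ganguly inequality, proved without determinantal processes.

## 4.2 A bound for arbitrary weights

**Proposition 14.** *For i.i.d. weights with any law, all $2\le m\le n$ and all $t$,*
$$\mathbf P(G(m-1,n+1)>t)\le\frac{m+n-2}{n}\,\mathbf P(G(m,n)>t).$$

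*Proof.* For $1\le\ell\le m+n-2$, let $C_\ell$ be the event that some path to $(m-1,n+1)$ has weight greater than $t$ and has $(0,1)$ as its $\ell$-th step. Every path to this endpoint has $n$ steps equal to $(0,1)$. Hence
$$n\,\mathbf P(G(m-1,n+1)>t)\le\sum_\ell\mathbf P(C_\ell).$$
Translate the weights on all levels from $\ell$ onward by $(1,-1)$. This preserves their joint law. It turns a path witnessing $C_\ell$ into a path to $(m,n)$ of the same weight, whose $\ell$-th step is $(1,0)$. Thus $\mathbf P(C_\ell)\le\mathbf P(G(m,n)>t)$ for every $\ell$. ∎

The factor in Proposition 14 is less than $2$. By Theorem 4, it cannot be replaced by $1$.

# References

[1] T. Alberts, R. Basu, S. Groathouse and X. Shen. Large deviations of geodesic midpoint fluctuations in last-passage percolation with general i.i.d. weights. arXiv:2502.00942.

[2] E. D. Andjel and L. F. Gray. Extreme paths in oriented 2D percolation. arXiv:1411.0956.

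[3] E. D. Andjel and M. Sued. An inequality for oriented 2-D percolation. In *In and Out of Equilibrium 2*, Birkhäuser, 2008, 21–30.

[4] R. Basu and S. Ganguly. Connecting eigenvalue rigidity with polymer geometry: diffusive transversal fluctuations under large deviation. arXiv:1902.09510.

[5] J. van den Berg. A counterexample to a conjecture of J. M. Hammersley and D. J. A. Welsh concerning first-passage percolation. *Adv. Appl. Probab.* 15 (1983), 465–467.

[6] N. Gladkov, I. Pak and A. Zimin. The bunkbed conjecture is false. *Proc. Natl. Acad. Sci. USA* 122 (2025).

[7] K. Johansson. Shape fluctuations and random matrices. *Comm. Math. Phys.* 209 (2000), 437–476.

[8] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10 (1980), 467–498.

[9] D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory* 1 (1966), 299.

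[10] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS* 98 (2003), 167–212.

[11] A. Messager and S. Miracle-Solé. Correlation functions and boundary conditions in the Ising ferromagnet. *J. Stat. Phys.* 17 (1977), 245–262.

[12] V.-L. Nguyen and N. Zygouras. Variants of geometric RSK, geometric PNG, and the multipoint distribution of the log-gamma polymer. *Int. Math. Res. Not.* (2017), 4732–4795.

[13] N. O'Connell, T. Seppäläinen and N. Zygouras. Geometric RSK correspondence, Whittaker functions and symmetrized random polymers. *Invent. Math.* 197 (2014), 361–416.

[14] H. Rost. Non-equilibrium behaviour of a many particle process: density profile and local equilibria. *Z. Wahrsch. Verw. Gebiete* 58 (1981), 41–53.

[15] R. Schrader. New correlation inequalities for the Ising model and $P(\phi)$ theories. *Phys. Rev. B* 15 (1977), 2798–2803.

[16] T. Seppäläinen. Scaling for a one-dimensional directed polymer with boundary conditions. *Ann. Probab.* 40 (2012), 19–73.

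[17] R. Tripathi. *Determinantal processes and stochastic domination.* Master's thesis, Indian Institute of Science, 2019.
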